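# Beyond MMCert: Tight Limits of Provable Defenses for Multi-modal Models under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

MMCert certifies a multi-modal classifier against an attacker who has a separate budget in every modality. We determine how far its guarantee can be improved on tasks that need many modalities, assuming that the basic elements of the input are independent.

Suppose each modality has $n$ elements and no fixed set of $K$ modalities predicts the label well. Over all such tasks, the largest per-modality budget at which MMCert certifies 90% accuracy has order $\sqrt n/K$. For randomized ablation it has order $\sqrt{n/K}$. For arbitrary defenses it has order

$$n^{1/4}+\sqrt{n/\ln K}.$$

There is therefore a threshold at budget $r\asymp n^{1/4}$. Above it, the robust predictions of any classifier are essentially determined by $\exp(O(n/r^2))$ modalities, whatever the alphabets and the number of classes. Below it, a robust classifier can need arbitrarily many modalities. We also find the tight dependence on the smallest symbol probability. The main tool is an entropy inequality for functions with bounded differences whose constants are the same on every product space.

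## 1. Introduction

A multi-modal model fuses several sources of data, and an attacker may tamper with all of them at once. Wang, Fu, Zou and Jia [1] proposed MMCert for this setting. It draws a fixed number of basic elements from each modality, runs a base model on them, and takes a majority vote. On two tasks with two modalities each, it certifies larger budgets than randomized ablation [2].

In this threat model, each new modality gives the defender more information and the attacker more budget. It is thus unclear how many modalities a robust classifier can use, and whether MMCert comes close to that number.

**Our work.** We answer both questions up to absolute constants in the budget, for inputs whose basic elements are independent. Call a task *$K$-hard* if every classifier restricted to a fixed set of $K$ modalities has clean accuracy at most 60%. The table gives the order of the largest per-modality budget at which some $K$-hard task can be solved with 90% certified accuracy.

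| Defense | Largest budget |
|---|---|
| MMCert, with any base model and sub-sample sizes | $\sqrt n/K$ |
| Randomized ablation, or any randomly chosen sub-sample sizes | $\sqrt{n/K}$ |
| Any defense, uniform binary elements | $\sqrt{n/\ln K}$ |
| Any defense, arbitrary independent elements | $n^{1/4}+\sqrt{n/\ln K}$ |

Each upper bound holds for every $K$-hard task in its row, and each is attained by an explicit task and defense. The last row is the main result. Its first term does not vanish as $K$ grows, because one modality can robustly select which of the others to read. We prove that no other mechanism does better.

Our contributions are as follows.

- We determine the limit of MMCert's certificate. Randomized ablation can exceed it by a factor of order $\sqrt K$.
- We give two deterministic fusion rules, with simple certificates, that attain the last two rows.
- We prove a matching limit for all classifiers. It allows different sizes and budgets across modalities, and it does not depend on the alphabets, the number of classes, or the number of available modalities.

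## 2. Background and Related Work

### 2.1 Certified Defenses and Their Limits

Randomized ablation [2] certifies sparse attacks by keeping a random subset of the features. Jia et al. [3] showed that certificates for it are almost tight given the label probabilities. That notion of tightness fixes the defense, whereas we optimize over defenses. Delattre et al. [4] recently certified joint discrete and continuous perturbations. They also observed experimentally that MMCert-style sub-sampling can destroy cross-modal signals.

Yang et al. [5] proved limits for randomized smoothing under $\ell_p$ attacks. Mahloujifar et al. [6] used concentration of measure to limit all classifiers on product distributions. They bound the total number of modified elements. The constraint here is per modality, and our bounds depend on how many modalities the task needs.

### 2.2 Junta Theorems

A *junta* is a function of few coordinates. Friedgut [7] proved that Boolean functions of small total influence are close to juntas. The closest predecessors of our limit are the junta theorems of Dinur, Friedgut and Regev [8] for independent sets in graph powers, and of Austin [9] for Lipschitz functions on $\ell_\infty$-products of a connected, locally connected space.

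In both theorems the junta size depends on the factor space. Quantitative theorems for general factors [10, 11] depend on the log-Sobolev constant, which degenerates as the alphabet grows. On arbitrary product spaces Friedgut's theorem fails, and known substitutes weaken the conclusion [12] or add a globalness assumption [13]. To our knowledge, the alphabet-free junta bound below and the threshold at which it fails are new.

We use several known ideas: the martingale method of Falik and Samorodnitsky [14], an isoperimetric inequality of the type proved by Bobkov and Götze [15], and the Margulis–Russo formula. Our two fusion rules are robust relatives of the tribes and address functions. See [16] for that formula, these functions, and the Efron–Stein decomposition.

## 3. Problem Formulation

### 3.1 Threat Model

An input is $\mathbf M=(\mathbf m_1,\dots,\mathbf m_T)$, where modality $\mathbf m_i$ is a list of $n_i$ basic elements from a finite alphabet. For $J\subseteq[T]$, we write $\mathbf M_J$ for the modalities in $J$.

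**Attacker's knowledge and capabilities.** As in [1], the attacker knows the classifier and has a budget $\mathbf R=(r_1,\dots,r_T)$ of integers $1\le r_i\le n_i$. It may replace $\mathbf M$ by any member of $\mathcal S(\mathbf M,\mathbf R)$, the set of inputs that differ from $\mathbf M$ in at most $r_i$ elements of modality $i$, for every $i$. Section 5 treats addition and deletion.

**Data.** A *task* is a joint distribution of $\mathbf M$ and a label $y$. We assume throughout that the basic elements of $\mathbf M$ are mutually independent. They need not be identically distributed, and $y$ may depend on them arbitrarily.

For an integer $Q\ge2$, the distribution is *$Q$-bounded* if each value that an element takes with positive probability has probability at least $1/Q$. We write $Q=\infty$ for no restriction.

### 3.2 Certifiably Robust Prediction

A classifier $G$ is *stable* at $\mathbf M$ if it is constant on $\mathcal S(\mathbf M,\mathbf R)$. A *defense* is a classifier together with a sufficient condition for stability, called its certificate. Its *certified accuracy* is the probability that the certificate holds and $G(\mathbf M)=y$.

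**Sub-sampling defenses.** Draw quotas $\mathbf k=(k_1,\dots,k_T)$ from a fixed distribution. Then keep a uniformly random set of $k_i$ elements of each modality $i$, independently across modalities. A base model sees the kept values and positions. Let $p_l$ be the probability that it outputs label $l$. The defense predicts $A=\arg\max_l p_l$ and certifies this prediction if

$$p_A-p_l>2\bigl(1-\mathbb E\,q(\mathbf k)\bigr)\quad\text{for all }l\ne A,\qquad q(\mathbf k)=\prod_{i=1}^T\frac{\binom{n_i-r_i}{k_i}}{\binom{n_i}{k_i}}. \tag{1}$$

Fixed quotas give MMCert. In that case (1) is the modification certificate of [1, Theorem 1], with exact probabilities and a strict inequality to exclude ties. Multivariate hypergeometric quotas give randomized ablation on the pooled elements, with its usual certificate.

**The optimal budget.** Let $n_i=n$ and $r_i=r$ for all $i$. For a family of defenses, let $r^*(n,K,Q)$ be the largest $r$ at which some member has certified accuracy at least $0.9$ on some $K$-hard, $Q$-bounded task. The number $T$ of modalities is unrestricted. If there is no such $r$, set $r^*=0$.

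The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

## 4. Our Design

### 4.1 The Limit of Sub-sampling

Certificate (1) requires a vote margin that grows with the total quota. Modalities with small quotas cannot move the vote by that much.

**Theorem 1 (Limit of sub-sampling).** *Suppose the basic elements are independent, $n_i=n$ and $r_i=r$. For every sub-sampling defense $G$ and integer $K\ge1$, there is a classifier $H$ depending on at most $K$ modalities such that*

$$\Pr[\text{(1) holds at }\mathbf M\text{ and }H(\mathbf M)\ne G(\mathbf M)]\le\frac{2n}{r^2K}.$$

*For MMCert, the bound improves to $2n/(r^2K^2)$.*

*Proof.* See Appendix A. ∎

### 4.2 Fusion Rules That Use More Modalities

We define three tasks, each by a score $V(\mathbf M)$. The label is the sign of $V$, with a fair coin used when $V=0$. For a modality with entries $\pm1$, let $S_i$ be the sum of its entries.

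**Sum task.** All elements are uniform in $\{\pm1\}$, and $V=\sum_i S_i$. The number $T$ is the least odd integer above a sufficiently large constant multiple of $K$.

**Max fusion.** There are two groups of $W=20K$ modalities, with elements uniform in $\{0,1\}$. Let $B_i$ count the ones in modality $i$, and set

$$V=\max_{i\le W}B_i-\max_{i>W}B_i.$$

An attack changes $V$ by at most $2r$. The defense predicts the sign of $V$ and certifies when $|V|>2r$.

**Routed fusion.** If $Q=\infty$, use $Q=10K$ in this construction. Put

$$b=\left\lceil\frac{\ln(10K)}{\ln Q}\right\rceil,\qquad m=\min\{\lfloor\sqrt n\rfloor,\lfloor n/b\rfloor\}.$$

One modality, the *router*, has $n$ uniform elements from a $Q$-letter alphabet. Its first $mb$ elements form $m$ disjoint addresses $a_1,\dots,a_m\in[Q^b]$. The other modalities are indexed by $(j,a)\in[m]\times[Q^b]$ and have uniform $\pm1$ elements. Let $\phi_{j,a}$ be $S_{j,a}/\sqrt n$ clipped to $[-1,1]$, and set

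$$V=\sum_{j=1}^m\phi_{j,a_j}.$$

An attack changes at most $r$ addresses, and each affected term changes by at most $2$. Every other term changes by at most $2r/\sqrt n$. Hence $V$ changes by at most $2r+2rm/\sqrt n\le4r$. The defense predicts the sign of $V$ and certifies when $|V|>4r$.

The typical size of $V$ is $\sqrt m$. With $m\approx\sqrt n$ this is $n^{1/4}$, however many modalities can be addressed.

**Theorem 2 (Attainable budgets).** *Let $K\ge2$ and $Q\ge2$. The three tasks are $K$-hard and $Q$-bounded. Certified accuracy at least $0.9$ is attained at an integer budget $r\ge1$:*

1. *on the sum task, by MMCert if $r\le c\sqrt n/K$, and by randomized ablation if $r\le c\sqrt{n/K}$;*
2. *by max fusion on its task, if $r^2\le cn/\ln K$;*
3. *by routed fusion on its task, if $r^2\le c\min\{\sqrt n,\ n\ln Q/\ln K\}$.*

*Proof.* See Appendix B. ∎

### 4.3 The Limit of All Defenses

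The next theorem replaces any classifier by one that reads few modalities. When the error bound is small, the replacement keeps almost all stable predictions and almost all of the budget.

**Theorem 3 (Limit of all classifiers).** *Suppose the basic elements are independent and $Q$-bounded, where $Q=\infty$ is allowed. Put*

$$\lambda=\max_i\frac{\sqrt{n_i}}{r_i},\qquad r_{\min}=\min_i r_i.$$

*For every classifier $G$ and integer $K\ge2$, there is a classifier $H$ depending on at most $K$ modalities with the following property. For every $\delta\in(0,1]$, the probability that $G$ is stable at $\mathbf M$ but $H(\mathbf M')\ne G(\mathbf M)$ for some $\mathbf M'\in\mathcal S(\mathbf M,\lfloor(1-\delta)\mathbf R\rfloor)$ is at most*

$$\frac C{\delta^2}\,\min\left\{\frac{\lambda}{r_{\min}}+\frac{\lambda^2}{\ln K},\ \frac{\lambda^2\ln Q}{\ln K}\right\}. \tag{2}$$

*Proof.* See Appendix C. ∎

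The proof turns the stable sets of $G$ into scores and splits each score into contributions of single modalities. Stability under simultaneous attack bounds the total $L_1$ norm of these contributions by $O(\lambda)$. The parts comparable to the effect of one element therefore carry variance $O(\lambda/r_{\min})$. For rarely used modalities, an entropy argument bounds the variance of the remaining parts by $O(\lambda^2/\ln K)$. Routed fusion shows that the first term is needed, and max fusion shows that the second is.

## 5. Evaluation

Our comparison is analytical.

**Theorem 4 (Optimal budgets).** *For tasks with independent basic elements, and all $n\ge1$, $K\ge2$ and $2\le Q\le\infty$, we have $\lfloor c\theta\rfloor\le r^*(n,K,Q)\le C\theta$, where*

$$\theta=\begin{cases}\sqrt n/K&\text{for MMCert},\\[3pt] \sqrt{n/K}&\text{for randomized ablation, and for all sub-sampling defenses},\\[3pt] \left(\dfrac n{\ln K}+\min\left\{\sqrt n,\dfrac{n\ln Q}{\ln K}\right\}\right)^{1/2}&\text{for all defenses}.\end{cases}$$

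*Proof.* The lower bounds follow from Theorem 2. In the last case, use the better of the two fusion rules.

For the upper bounds, suppose a defense has certified accuracy at least $0.9$ on a $K$-hard task. The classifier $H$ from Theorem 1, or from Theorem 3 with $\delta=1$, has accuracy at most $0.6$. So the error bound in that theorem is at least $0.3$. Rearranging gives the first two cases. In the third, $\lambda=\sqrt n/r$, and

$$r^2\le C\min\{\sqrt n+n/\ln K,\ n\ln Q/\ln K\}\le C\theta^2.\qquad∎$$

**How far MMCert can be improved.** At $r\asymp n^{1/3}$, the largest $K$ that MMCert can handle is $\Theta(n^{1/6})$. Max fusion handles $K=\exp(\Theta(n^{1/3}))$, and no defense improves the order of this exponent. At $r\asymp n^{1/5}$ and large $n$, MMCert stops at $K=\Theta(n^{3/10})$, while routed fusion with unrestricted alphabets handles every $K$.

**Comparison with randomized ablation.** For two modalities, Wang et al. argue that suitable quotas let MMCert match randomized ablation. This does not extend to many modalities. On the sum task, randomized ablation certifies a budget of order $\sqrt{n/K}$. Every choice of fixed quotas and base model is limited to $O(\sqrt n/K)$.

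**Impact of the alphabet.** For $r\ge Cn^{1/4}$, Theorem 4 forces $\ln K=O(n/r^2)$ for every $Q$. For $1\le r\le cn^{1/4}$, the largest feasible $\ln K$ is $\Theta(n\ln Q/r^2)$. Thus richer elements improve the order of $\ln K$ only below the threshold.

**Different attack types.** The limit for all defenses extends to deletion attacks and to addition attacks that may insert at any position. Two inputs that differ in at most $r$ positions per modality have a common attacked version: delete the differing positions, or insert the other input's symbols beside them. If both inputs are stable, they receive the same label.

The $\lfloor r/2\rfloor$-modification neighborhoods of stable inputs with different labels are therefore disjoint. Labeling these neighborhoods gives a classifier that keeps all stable predictions and withstands $\lfloor r/2\rfloor$ modifications at each of them. Theorem 4 then gives $r\le2C\theta+1$.

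**Scope.** Some assumption on the data is necessary. If each modality repeats one random bit $n$ times, every function of those bits can be computed robustly for $r<n/2$. Also, our gains concern tasks that need many modalities. We claim no improvement on the two-modality benchmarks of [1].

## 6. Conclusion

For product distributions, we determined up to constants how the certifiable budget depends on the number of modalities that a task needs. MMCert reaches $\sqrt n/K$, while the optimum is $n^{1/4}+\sqrt{n/\ln K}$. It remains open which forms of weak dependence preserve the threshold at $n^{1/4}$.

## References

[1] Y. Wang, H. Fu, W. Zou, J. Jia. MMCert: Provable defense against adversarial attacks to multi-modal models. CVPR, 2024.

[2] A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI, 2020.

[3] J. Jia, B. Wang, X. Cao, H. Liu, N. Z. Gong. Almost tight L0-norm certified robustness of top-k predictions against adversarial perturbations. ICLR, 2022.

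[4] B. Delattre, H. Wu, P. Caillon, W. Y. B. Lim, Y. Cao. Certified robustness under heterogeneous perturbations via hybrid randomized smoothing. arXiv:2605.12876, 2026.

[5] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. ICML, 2020.

[6] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. AAAI, 2019.

[7] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. Combinatorica, 1998.

[8] I. Dinur, E. Friedgut, O. Regev. Independent sets in graph powers are almost contained in juntas. Geom. Funct. Anal., 2008.

[9] T. Austin. On the failure of concentration for the $\ell_\infty$-ball. arXiv:1309.3315.

[10] S. Sachdeva, M. Tulsiani. Cuts in Cartesian products of graphs. Preprint, 2011.

[11] R. Bouyrie. An unified approach to the Junta theorem for discrete and continuous models. arXiv:1702.00753.

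[12] H. Hatami. A structure theorem for Boolean functions with small total influences. Ann. of Math., 2012.

[13] P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. J. Amer. Math. Soc., 2024.

[14] D. Falik, A. Samorodnitsky. Edge-isoperimetric inequalities and influences. Combin. Probab. Comput., 2007.

[15] S. Bobkov, F. Götze. Discrete isoperimetric and Poincaré-type inequalities. Probab. Theory Related Fields, 1999.

[16] R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.

## Appendix A. Proof of Theorem 1

Write $|\mathbf k|=\sum_i k_i$. Let $L$ be the event that $\mathbf k\ne0$ and $q(\mathbf k)>1/2$, and put $\bar k=\mathbb E[|\mathbf k|1_L]$. Let $\tilde p_l(\mathbf M)$ be the probability that $q(\mathbf k)>1/2$ and the base model outputs $l$.

**The margin.** We have $q(\mathbf k)\le e^{-r|\mathbf k|/n}$. On $L$ this forces $r|\mathbf k|/n<\ln2$, and hence $1-q(\mathbf k)\ge r|\mathbf k|/(2n)$. When $q\le1/2$, we have $2(1-q)\ge1$. So (1) implies, for all $l\ne A$,

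$$\tilde p_A-\tilde p_l>2\,\mathbb E(1-q)-\Pr[q\le1/2]\ge\frac{r\bar k}{n}. \tag{3}$$

We may assume $T>K$. Let $J$ consist of the $K$ modalities with the largest $\mathbb E[k_i1_L]$. Put $\bar p=\mathbb E[\tilde p\mid\mathbf M_J]$ and $H=\arg\max_l\bar p_l$. If $\bar k=0$, then $\tilde p$ is constant, and (3) shows that $H$ agrees with every certified prediction. Assume from now on that $\bar k>0$.

**The variance.** Let $I$ be the set of kept positions, and let $e_I(\mathbf M)$ be the one-hot output of the base model. Its orthogonal Efron–Stein decomposition is $e_I=\sum_{D\subseteq I}e_I^{=D}$, with $\sum_D\|e_I^{=D}\|_2^2=1$.

Let $\sum'$ range over the sets $D$ that contain a position in a modality outside $J$. For such a set, the choice of $J$ gives $\Pr[L,\ D\subseteq I]\le\bar k/(Kn)$. By orthogonality and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E\|\tilde p-\bar p\|^2&={\sum_D}'\bigl\|\mathbb E_I[1_L1_{D\subseteq I}\,e_I^{=D}]\bigr\|_2^2\\&\le{\sum_D}'\Pr[L,\ D\subseteq I]\;\mathbb E_I\bigl[1_L\|e_I^{=D}\|_2^2\bigr]\le\frac{\bar k\Pr[L]}{Kn}.\end{aligned}$$

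If (3) holds and $H\ne A$, then $\|\tilde p-\bar p\|^2>(r\bar k/n)^2/2$. By Markov's inequality, this has probability at most

$$\frac{2n}{r^2K}\cdot\frac{\Pr[L]}{\bar k}.$$

Since $\bar k\ge\Pr[L]$, the first claim follows.

Now suppose the quotas are fixed. If $J$ contains every modality with a nonzero quota, then $\tilde p=\bar p$ and there is no disagreement. Otherwise $\bar k\ge K\Pr[L]$, which gives the second claim. ∎

## Appendix B. Proof of Theorem 2

All three tasks are $Q$-bounded by construction. We use two facts.

*Hardness.* Fix $J$ with $|J|\le K$. Suppose $V'$ is symmetric and independent of $\mathbf M_J$. Let $y'$ be its sign, using the same tie-breaking coin as $y$. Every function of $\mathbf M_J$ equals $y'$ with probability at most $1/2$. So a task is $K$-hard if, for each $J$, some such $V'$ has $\Pr[y\ne y']\le0.1$.

*Anti-concentration.* Let $V$ be a sum of $N$ i.i.d. symmetric variables in $[-1,1]$, each of variance at least $1/24$. The Berry–Esseen theorem gives an absolute constant $C_0$ with

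$$\Pr[|V|\le u]\le C_0(u+1)/\sqrt N\qquad(u\ge0). \tag{4}$$

### B.1 Sum Task

Take $V'=\sum_{i\notin J}S_i$. If $y\ne y'$, then $|V|\le|V-V'|$. Chebyshev's inequality and (4) give

$$\Pr[y\ne y']\le\Pr[|V-V'|>5\sqrt{nK}]+\Pr[|V|\le5\sqrt{nK}]\le0.04+6C_0\sqrt{K/T}.$$

This is at most $0.1$ by the choice of $T=\Theta(K)$.

For randomized ablation, keep one element and output it. Then $p_+-p_-=V/(nT)$ and $1-\mathbb Eq=r/n$. The prediction is correct and certified if $|V|>2rT$. By (4), this fails with probability at most $3C_0r\sqrt{T/n}$, which is at most $0.1$ when $r\le c\sqrt{n/K}$.

For MMCert, keep one element per modality and output their majority. Then $1-q\le rT/n$. Majority has no Fourier coefficients of even degree, and its coefficients of degree one equal

$$\alpha=2^{1-T}\binom{T-1}{(T-1)/2}\ge\frac1{\sqrt{2T}}.$$

Given $\mathbf M$, the kept elements are independent with means $S_i/n$. Therefore

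$$p_+-p_-=\frac{\alpha V}{n}+\xi,\qquad \xi=\sum_{|D|\ge3}\widehat{\mathrm{Maj}}(D)\prod_{i\in D}\frac{S_i}{n}.$$

The products are orthogonal with squared norms $n^{-|D|}$, so $\mathbb E\xi^2\le n^{-3}$. Thus $|\xi|\le5n^{-3/2}\le5rT/n$ with probability at least $0.96$. On that event, $|V|>10rT^{3/2}$ makes the prediction correct and certified. The total failure probability is at most $0.04+11C_0rT/\sqrt n$, which is at most $0.1$ when $r\le c\sqrt n/K$.

### B.2 Max Fusion

Enlarge $J$ to contain exactly $K$ modalities from each group, and compute $V'$ from the remaining modalities. A randomly chosen maximizer of a group is uniform over that group. Hence $\Pr[V\ne V']\le2K/W=0.1$, and the task is $K$-hard.

Put $u=\sqrt{n\ln W}$ and $h=\lfloor n/(20u)\rfloor\le u$. Since $\ln W\le6\ln K$, the hypothesis on $r$ gives $h\ge200r$ for small enough $c$. In particular, $u\le n/20$.

Let $\pi$ and $F$ be the mass and distribution functions of $\mathrm{Bin}(n,1/2)$. For integers $z\ge0$ with $z+1\le n/2+2u$,

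$$\frac{\pi(z+1)}{\pi(z)}=\frac{n-z}{z+1}\ge1-\frac{8u}n.$$

For $0\le z\le n/2+u$ and $1\le j\le h$, it follows that $\pi(z+j)\ge(1-8uh/n)\pi(z)\ge\pi(z)/2$. Thus $1-F(z)\ge h\pi(z)/2$, and

$$\Pr\Bigl[\max_{i\le W}B_i=z\Bigr]\le W\pi(z)F(z)^{W-1}\le\frac2h\,W(1-F(z))F(z)^{W-1}\le\frac2h.$$

By Hoeffding's inequality and a union bound, this maximum exceeds $n/2+u$ with probability at most $1/W\le1/40$. Conditioning on the other group gives

$$\Pr[|V|\le2r]\le\frac1{40}+\frac{2(4r+1)}h\le0.1.$$

### B.3 Routed Fusion

Obtain $V'$ by replacing every modality in $J$ other than the router with an independent copy. Given the router and $\mathbf M_J$, the variable $V'$ is a sum of $m$ i.i.d. symmetric terms with a fixed law. So it is symmetric and independent of $\mathbf M_J$. Each modality is addressed with probability $Q^{-b}$, which gives $\Pr[V\ne V']\le KQ^{-b}\le0.1$. The task is $K$-hard.

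Since $\mathbb ES_{j,a}^4\le3n^2$, the Paley–Zygmund inequality gives $\Pr[S_{j,a}^2\ge n/2]\ge1/12$. Each term of $V$ therefore has variance at least $1/24$. For $m\ge1$, inequality (4) gives

$$\Pr[|V|\le4r]\le5C_0r/\sqrt m.$$

Finally, $b\le6\max\{1,\ln K/\ln Q\}$, so

$$m\ge\left\lfloor\tfrac16\min\{\sqrt n,\ n\ln Q/\ln K\}\right\rfloor.$$

The minimum equals $\sqrt n$ both for $Q=10K$ and for $Q=\infty$. For small enough $c$, the hypothesis on $r\ge1$ gives $m\ge(50C_0r)^2$. The failure probability is then at most $0.1$. ∎

## Appendix C. Proof of Theorem 3

We first prove two lemmas on finite product probability spaces. Let $\mathbb E_j$ and $\mathrm{Var}_j$ act on coordinate $j$ alone, and define

$$\mathcal E(f)=\sum_j\mathbb E\,\mathrm{Var}_j(f),\qquad \mathrm{Ent}(Z)=\mathbb E[Z\ln Z]-\mathbb EZ\ln\mathbb EZ.$$

The first lemma is a known type of vertex-isoperimetric inequality [15]. We include a proof of the form we need.

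**Lemma 1.** *Let $\mu$ be a product measure on $n$ coordinates. Suppose $D_0\subseteq D_1$, and $D_1$ contains every point that differs from a point of $D_0$ in one coordinate. Then, for $D\in\{D_0,D_1\}$,*

$$\mu(D)(1-\mu(D))\le\sqrt{2n}\;\mu(D_1\setminus D_0).$$

*Proof.* The pair $(D_1^c,D_0^c)$ satisfies the same hypothesis, so it suffices to treat $D_0$. Write $v(p)=p(1-p)$. We use induction on $n$, the case $n=0$ being trivial.

For a value $a$ of the first coordinate, let $p(a)$ and $w(a)$ be the measures of the corresponding sections of $D_0$ and $D_1\setminus D_0$. Put $u(a)=\max_{a'}p(a')-p(a)$. Every section of $D_0$ lies in every section of $D_1$, so $w\ge u$. By induction, $v(p)^2\le2(n-1)w^2$. Since $v\le1/4$ and $u\le1$,

$$(v(p)+u^2)^2\le v(p)^2+2u^2\le2nw^2.$$

Taking square roots and averaging over $a$ gives $\sqrt{2n}\,\mathbb Ew\ge\mathbb Ev(p)+\mathrm{Var}(p)=v(\mathbb Ep)$. ∎

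Case (a) of the next lemma removes the dependence on the alphabet. Case (b) is the usual log-Sobolev estimate, which the same proof yields.

**Lemma 2.** *Let $d$ be a real function on a finite product space. Let $s>0$ and $0<p<1/4$ satisfy $\Pr[|d|>s]\le p$. Assume one of the following:*

*(a) changing one coordinate changes $d$ by at most $s$, and $\kappa=4$;*

*(b) the space is $\kappa$-bounded.*

*Then*

$$\mathbb Ed^2\le4s\|d\|_1+\frac{8(2+\ln\kappa)}{\ln(1/(4p))}\,\mathcal E(d).$$

*Proof.* We use a standard comparison:

$$0\le Z\le\kappa\,\mathbb EZ\quad\Longrightarrow\quad\mathrm{Ent}(Z)\le2(2+\ln\kappa)\,\mathrm{Var}(\sqrt Z). \tag{5}$$

To check it, consider

$$\psi(z)=\bigl(2+2\ln\max\{z,1\}\bigr)(z-1)^2-(2z^2\ln z-z^2+1).$$

We have $\psi(1)=\psi'(1)=0$. For $z<1$, $\psi'(z)=-4(1-z+z\ln z)\le0$. For $z>1$, $\psi''(z)=6-4/z-2/z^2\ge0$. Hence $\psi\ge0$. Normalizing $\mathbb EZ=1$, we get $\mathrm{Ent}(Z)\le(2+\ln\kappa)\,\mathbb E(\sqrt Z-1)^2$. Then (5) follows from $\mathbb E(\sqrt Z-1)^2=2(1-\mathbb E\sqrt Z)\le2\,\mathrm{Var}(\sqrt Z)$.

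**Truncation.** We may assume $\mathbb Ed^2>4s\|d\|_1$. Put $h=(|d|-s)_+$. Since $d^2\le h^2+2s|d|$, and $h$ is a 1-Lipschitz function of $d$,

$$\mathbb Eh^2\ge\tfrac12\mathbb Ed^2,\qquad\mathcal E(h)\le\mathcal E(d). \tag{6}$$

**Stopping.** Denote the coordinates by $x_1,\dots,x_n$, and consider the martingales

$$X_j=\mathbb E[h^2\mid x_1,\dots,x_j],\qquad Y_j=\mathbb E[d^2\mid x_1,\dots,x_j].$$

We choose a stopping time $\tau\le n$ such that

$$X_j\le\kappa X_{j-1}\ \text{ on }\{\tau\ge j\},\qquad\mathbb E[h^21_{\tau<n}]\le\tfrac12\mathbb Eh^2. \tag{7}$$

In case (b), $\tau=n$ works.

In case (a), let $\tau$ be the first $j\in\{0,\dots,n-1\}$ with $Y_j>4X_j$, or $n$ if there is none. Whenever $x$ and $x'$ differ in at most one coordinate, $h(x)\le|d(x')|$. Apply this to coordinate $j$, square, and average over $x'_j$ and the later coordinates. This gives $X_j\le Y_{j-1}$, which proves the first part of (7). For the second part, optional stopping and (6) give

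$$\mathbb E[h^21_{\tau<n}]=\mathbb E[X_\tau1_{\tau<n}]\le\tfrac14\mathbb EY_\tau=\tfrac14\mathbb Ed^2\le\tfrac12\mathbb Eh^2.$$

**Upper bound on the entropy.** The triangle inequality in $L_2$, taken over the coordinates after $j$, gives $\mathbb E\,\mathrm{Var}_j(\sqrt{X_j})\le\mathbb E\,\mathrm{Var}_j(h)$. Write $\mathrm{Ent}_j$ for entropy in coordinate $j$. Telescoping and applying (5) and (7), we get

$$\mathrm{Ent}(X_\tau)=\sum_{j=1}^n\mathbb E\bigl[1_{\tau\ge j}\,\mathrm{Ent}_j(X_j)\bigr]\le2(2+\ln\kappa)\,\mathcal E(h). \tag{8}$$

**Lower bound on the entropy.** We have $X_\tau=h^2$ on $\{\tau=n\}$. By (7), the probability density $X_\tau/\mathbb Eh^2$ gives some mass $\nu\ge1/2$ to the event $\{h>0\}$, whose probability is at most $p$. The log-sum inequality yields

$$\frac{\mathrm{Ent}(X_\tau)}{\mathbb Eh^2}\ge\nu\ln\frac\nu p+(1-\nu)\ln(1-\nu)\ge\frac12\ln\frac1{4p}.$$

Combining this with (6) and (8) proves the lemma. ∎

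We now prove Theorem 3. The coordinates are the basic elements. We may assume $T>K$, since otherwise $H=G$ works.

**Step 1: scores.** Let $A_l$ be the set of inputs at which $G$ is stable with label $l$. For a vector $\rho$ of nonnegative integers, put

$$N_l(\rho)=\bigcup_{\mathbf M\in A_l}\mathcal S(\mathbf M,\rho).$$

The sets $N_l(\mathbf R)$ are disjoint, because $G=l$ on $N_l(\mathbf R)$. Let $t,U_1,\dots,U_T$ be independent and uniform on $[0,1)$. Define

$$\rho_i(t)=\lfloor tr_i+U_i\rfloor,\qquad f_l(\mathbf M)=\Pr_{t,U}[\mathbf M\in N_l(\rho(t))].$$

These scores have three properties.

**(P1)** $f_l=1$ on $A_l$.

**(P2)** If $f_l(\mathbf M)>1-\delta$, then $G=l$ on $\mathcal S(\mathbf M,\lfloor(1-\delta)\mathbf R\rfloor)$. Indeed, $\mathbf M\in N_l(\rho(t))$ for some $U$ and some $t<\delta$, and then $\rho_i(t)\le\lceil\delta r_i\rceil=r_i-\lfloor(1-\delta)r_i\rfloor$.

**(P3)** Changing one element of modality $i$ changes $f_l$ by at most $1/r_i$. Indeed, increasing $t$ by $1/r_i$ increases $\rho_i$ by one and decreases no other entry of $\rho$.

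**Step 2: weights of the modalities.** Given $t$, the entries $\rho_i(t)$ are independent. Each equals $\lfloor tr_i\rfloor+1$ with probability $tr_i-\lfloor tr_i\rfloor$, and $\lfloor tr_i\rfloor$ otherwise. Let $N^0_{l,i}\subseteq N^1_{l,i}$ be the sets obtained from $N_l(\rho(t))$ by fixing entry $i$ at its lower and upper value, respectively. Define

$$w_{l,i}=r_i\Pr_{\mathbf M,t,U}\bigl[\mathbf M\in N^1_{l,i}\setminus N^0_{l,i}\bigr].$$

For fixed $\mathbf M$, the function $\varphi(t)=\Pr_U[\mathbf M\in N_l(\rho(t))]$ is continuous on $[0,1]$. Between the finitely many points where some $tr_i$ is an integer, it is multilinear in the rounding probabilities. There,

$$\varphi'(t)=\sum_i r_i\Pr_U\bigl[\mathbf M\in N^1_{l,i}\setminus N^0_{l,i}\bigr].$$

Integrate over $t$, average over $\mathbf M$, and use $\rho(1)=\mathbf R$. This gives

$$\sum_{l,i}w_{l,i}\le\sum_l\Pr[\mathbf M\in N_l(\mathbf R)]\le1. \tag{9}$$

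**Step 3: the weights control the scores.** Let $\mathbb E_{(i)}$ average over all of modality $i$. Fix $t$, $U$ and the other modalities. The sections of $N^0_{l,i}$ and $N^1_{l,i}$ satisfy the hypothesis of Lemma 1, and the section of $N_l(\rho(t))$ is one of them. An indicator with mean $p$ has mean absolute deviation $2p(1-p)$. Lemma 1 and the triangle inequality therefore give

$$\|f_l-\mathbb E_{(i)}f_l\|_1\le2\sqrt{2n_i}\,\frac{w_{l,i}}{r_i}\le3\lambda w_{l,i}. \tag{10}$$

Next, let $\mathbf M'$ be $\mathbf M$ with element $j$ of modality $i$ resampled. If exactly one of $\mathbf M,\mathbf M'$ lies in $N_l(\rho(t))$, then one of them lies in $N^1_{l,i}\setminus N^0_{l,i}$. Hence $\mathbb E|f_l(\mathbf M)-f_l(\mathbf M')|\le2w_{l,i}/r_i$. By (P3),

$$\mathbb E\,\mathrm{Var}_j(f_l)=\tfrac12\mathbb E\bigl(f_l(\mathbf M)-f_l(\mathbf M')\bigr)^2\le w_{l,i}/r_i^2.$$

Summing over elements and labels and using (9),

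$$\sum_l\mathcal E(f_l)\le\lambda^2. \tag{11}$$

**Step 4: discarding modalities.** Order the modalities by decreasing $\sum_l w_{l,i}$, and let $J=[K]$. By (9), $w_{l,i}\le1/K$ for $i>K$. For such $i$, define

$$d_{l,i}=\mathbb E[f_l\mid\mathbf M_{[i]}]-\mathbb E[f_l\mid\mathbf M_{[i-1]}].$$

By orthogonality,

$$\Gamma:=\sum_l\mathbb E\,\mathrm{Var}(f_l\mid\mathbf M_J)=\sum_l\sum_{i>K}\mathbb Ed_{l,i}^2.$$

Since $d_{l,i}=\mathbb E[f_l-\mathbb E_{(i)}f_l\mid\mathbf M_{[i]}]$, inequalities (9) and (10) give

$$\|d_{l,i}\|_1\le3\lambda/K,\qquad\sum_l\sum_{i>K}\|d_{l,i}\|_1\le3\lambda. \tag{12}$$

Each operator $\mathrm{Id}-\mathbb E_j$ commutes with these conditional expectations. So, as $i$ varies, the functions $(\mathrm{Id}-\mathbb E_j)d_{l,i}$ are orthogonal martingale differences of $(\mathrm{Id}-\mathbb E_j)f_l$. With (11), this gives

$$\sum_l\sum_{i>K}\mathcal E(d_{l,i})\le\lambda^2. \tag{13}$$

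Finally, by (P3), changing one element changes $d_{l,i}$ by at most $2/r_{\min}$.

Suppose $K\ge256$. Apply Lemma 2 to each $d_{l,i}$ with $p=K^{-1/2}$, using either of two choices:

- case (a), with $s=2/r_{\min}+3\lambda/\sqrt K$ and $\kappa=4$;
- case (b), when $Q<\infty$, with $s=3\lambda/\sqrt K$ and $\kappa=Q$.

In both cases, Markov's inequality and (12) give $\Pr[|d_{l,i}|>s]\le p$. Also $\ln(1/(4p))\ge\frac14\ln K$. Summing with (12) and (13), we obtain

$$\Gamma\le12\lambda s+\frac{32(2+\ln\kappa)\lambda^2}{\ln K}.$$

Since $\sqrt K\ge\ln K$ and $Q\ge2$, the two choices yield

$$\Gamma\le C\min\left\{\frac\lambda{r_{\min}}+\frac{\lambda^2}{\ln K},\ \frac{\lambda^2\ln Q}{\ln K}\right\}. \tag{14}$$

For $2\le K<256$, the Efron–Stein inequality $\mathrm{Var}(f)\le\mathcal E(f)$ and (11) give $\Gamma\le\lambda^2$. So (14) holds in this case too, after increasing $C$.

**Step 5: the classifier.** Let $\mathbf Z$ be an independent copy of the modalities outside $J$. Define

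$$H(\mathbf M)=\arg\max_l\Pr_{\mathbf Z}[G(\mathbf M_J,\mathbf Z)=l],$$

with ties broken in a fixed order. Call $\mathbf M\in A_l$ *good* if $\Pr_{\mathbf Z}[f_l(\mathbf M_J,\mathbf Z)>1-\delta]>1/2$.

Let $\mathbf M\in A_l$ be good, and let $\mathbf M'\in\mathcal S(\mathbf M,\lfloor(1-\delta)\mathbf R\rfloor)$. By (P2), $G(\mathbf M'_J,\mathbf Z)=l$ with probability greater than $1/2$. Hence $H(\mathbf M')=l=G(\mathbf M)$.

By (P1), the probability that $G$ is stable at $\mathbf M$ but $\mathbf M$ is not good is at most

$$2\sum_l\Pr\bigl[f_l(\mathbf M)-f_l(\mathbf M_J,\mathbf Z)\ge\delta\bigr]\le\frac2{\delta^2}\sum_l\mathbb E\bigl(f_l(\mathbf M)-f_l(\mathbf M_J,\mathbf Z)\bigr)_+^2=\frac{2\Gamma}{\delta^2}.$$

The equality holds because the two scores are i.i.d. given $\mathbf M_J$. Together with (14), this proves (2). ∎
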